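# Sharp Bounds on the Size of Classes of Nonlinear Scalarizing Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouza, Quintana and Tammer compared the scalarizing functionals of Gerstewitz, Hiriart-Urruty and Drummond–Svaiter by inclusion, and introduced a larger quasidifferentiable class. We determine how far these classes are from containing all positively homogeneous scalarizing functionals. For a closed, convex, pointed and solid cone in $\mathbb R^n$, $n\ge2$, we measure a class by the $\varepsilon$-entropy of its 1-Lipschitz members. The class of all such functionals has order $\varepsilon^{-(n-1)}$. The quasidifferentiable class has order $\varepsilon^{-(n-3/2)}$ if $n\ge3$, and $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$ if $n=2$. Both are cases of a formula that is sharp in the size and the overlap of the sets forming the quasidifferential. For every $n\ge4$ we construct a cone whose Gerstewitz functionals have entropy of order $\varepsilon^{-(n-3)/2}$, although they depend on only $n$ parameters, and we show that no cone gives a larger order. We also prove unbounded multiplicative gaps on both sides of the quasidifferentiable class, for every such cone in a Banach space of dimension at least two.

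**Mathematics subject classifications (MSC 2020):** 90C29, 90C26, 41A46, 49J52

## 1 Introduction

A scalarizing functional turns a vector optimization problem into a scalar one. To characterize solutions, it should be monotone and should represent the ordering cone [13]. Standard examples are due to Gerstewitz [5], Hiriart-Urruty [8], and Graña Drummond and Svaiter [6]. Bouza, Quintana and Tammer [1] proved that, if the space is reflexive or the cone is normal, the corresponding classes satisfy
$$\Omega_{GW}\subseteq\Omega_{HU}\subseteq\Omega_{DS}\subseteq\Omega_{QD}.$$
The last class, introduced in [1], consists of the differences $\sigma_G-\sigma_H$ of support functions of *scalarization pairs* $[G,H]$. It was proposed as a partial answer to the problem of generating all functionals that satisfy the two axioms.

We ask how much of that problem it solves. Let $\Omega$ be the class of all continuous, positively homogeneous functionals satisfying the axioms. We measure a class by its metric entropy. Up to constants, this is the number of yes-or-no answers needed to identify a 1-Lipschitz member to accuracy $\varepsilon$ on the unit ball. For every closed, convex, pointed and solid cone in $\mathbb R^n$, $n\ge2$, we obtain the following orders as $\varepsilon\to0$, with constants depending on the cone.

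| Class | $n=2$ | $n\ge3$ |
|---|---|---|
| $\Omega_{GW}$ | $\log(1/\varepsilon)$ | at most $\log(1/\varepsilon)+\varepsilon^{-(n-3)/2}$, attained by some cone |
| $\Omega_{HU}$, $\Omega_{DS}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-(n-1)/2}$ |
| $\Omega_{QD}$ | $\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-(n-3/2)}$ |
| $\Omega$ | $\varepsilon^{-1}$ | $\varepsilon^{-(n-1)}$ |

The gap between the last two rows is caused by one requirement on scalarization pairs, namely $G\cap H=\emptyset$. Our main result, Theorem 4.4, gives the entropy when the sets may overlap to depth $\delta$ and $H$ has diameter at most $M$, uniformly in both parameters. No fixed overlap improves the order. An overlap of order $1/\varepsilon$ is necessary and sufficient to approximate all 1-Lipschitz members of $\Omega$ within $\varepsilon$.

The closest earlier results concern the two extreme cases. The upper bound for $\Omega$ is the theorem of Kolmogorov and Tikhomirov [9], and the one for $\Omega_{DS}$ is Bronshtein's theorem [2]. Our lower bounds adapt the bump packings of [9] and the cap packings of Dudley [4]. Guntuboyina and Sen [7] treated convex functions with a different Lipschitz constant in each variable. Siahkamari et al. [12] applied bounds of Bronshtein type to differences of convex functions whose two components have bounded Lipschitz constants. For scalarization pairs there is no such bound on the components. Without any restriction on the Lipschitz constants of the components, differences of convex functions approximate all Lipschitz functions on bounded subsets of a superreflexive space [3]. To our knowledge, the sizes of $\Omega_{QD}$ and $\Omega_{GW}$ have not been determined before.

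For a nonempty, convex, $w^*$-compact subset $A$ of the dual of a Banach space $Y$, and for $y\in Y$, we write
$$\sigma_A(y)=\max_{p\in A}\langle p,y\rangle,\qquad A^y=\{p\in A:\langle p,y\rangle=\sigma_A(y)\},\qquad w_A(y)=\sigma_A(y)+\sigma_A(-y).$$
These are the support function, the $y$-face and the width of $A$. The letters $G,H$ always denote sets of this kind.

Section 2 collects definitions and known facts. Section 3 proves the upper bound, and Section 4 proves the matching lower bound and draws consequences. Section 5 treats the Gerstewitz class. Section 6 gives explicit examples in Banach spaces, and Section 7 concludes.

## 2 Preliminaries

**Assumption 1.** $Y$ is a Banach space with $\dim Y\ge2$, and $K\subseteq Y$ is a closed, convex, pointed cone with nonempty interior.

**Definition 2.1.** The class $\Omega$ consists of the continuous, positively homogeneous $\Psi:Y\to\mathbb R$ such that

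1. $\Psi(y+k)>\Psi(y)$ for all $y\in Y$ and $k\in\operatorname{int}K$;
2. $\{\Psi\le0\}=-K$ and $\{\Psi<0\}=-\operatorname{int}K$.

We denote by $\Omega_{DC}$ the set of its members of the form $\sigma_G-\sigma_H$.

By continuity, members of $\Omega$ also satisfy $\Psi(y+k)\ge\Psi(y)$ for $k\in K$.

**Definition 2.2** ([1]).

- $\Omega_{GW}$ consists of the functionals $\Psi_r(y)=\min\{t:tr\in y+K\}$ with $r\in\operatorname{int}K$.
- $\Omega_{HU}$ consists of the functionals $\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus-K)$, computed in equivalent norms.
- $\Omega_{DS}$ consists of the functionals $\sigma_G$, where $0\notin G$ and $G$ generates the dual cone $K^*$.
- $\Omega_{QD}$ consists of the functionals $\sigma_G-\sigma_H$, where $[G,H]$ is a *scalarization pair*:
  - (P1) $H^y\subseteq G^y-K^*$ and $G^y\subseteq H^y+K^*$ for every $y$;
  - (P2) $G\cap H=\emptyset$;
  - (P3) for all $y\notin-K$ and $h\in H$ there is $g\in G$ with $\langle g-h,y\rangle>0$.

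**Proposition 2.3** ([1, Theorem 4.5, (4.4), Lemma 4.9, Theorem 5.7]). *Under Assumption 1:*

1. *$\Omega_{DS}$ is the set of sublinear members of $\Omega$, and it contains $\Omega_{GW}$ and $\Omega_{HU}$.*
2. *$\Psi_r=\sigma_{B_r}$, where $B_r=\{p\in K^*:\langle p,r\rangle=1\}$.*
3. *The Hiriart-Urruty functional of a norm with dual unit sphere $S$ equals $\sup_{p\in K^*\cap S}\langle p,\cdot\rangle$.*
4. *$\Omega_{QD}\subseteq\Omega$.*

The next lemma isolates the role of (P2), which forces $H$ to be thin in one direction. Part (i) is essentially contained in [1, Lemmas 5.4 and 5.5].

**Lemma 2.4.** *Let Assumption 1 hold and let $\Psi=\sigma_G-\sigma_H$.*

*(i) $[G,H]$ is a scalarization pair if and only if $\Psi\in\Omega$ and $G\cap H=\emptyset$.*

*(ii) Let $0\le\delta<\infty$. There is $p$ with $\|p\|_*\le\delta$ and $(G+p)\cap H=\emptyset$ if and only if some unit vector $r$ satisfies*
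$$w_H(r)+\Psi(-r)<\delta.$$

*Proof.* (i) Necessity follows from Proposition 2.3. Conversely, let $\Psi\in\Omega$. Its directional derivative at $y$ is $\sigma_{G^y}-\sigma_{H^y}$, which is nonnegative on $K$ and nonpositive on $-K$ by monotonicity. The $w^*$-closed convex set $G^y-K^*$ has support function $\sigma_{G^y}$ on $K$ and $+\infty$ elsewhere, so it contains $H^y$. Likewise $H^y+K^*$ contains $G^y$. This is (P1). For $y\notin-K$ we have $\sigma_G(y)>\sigma_H(y)$, so any $g\in G^y$ works in (P3).

(ii) Disjointness means $p\notin H-G$. By separation, this holds exactly when $\langle p,r\rangle>\sigma_{H-G}(r)$ for some unit vector $r$. Now use $\sigma_{H-G}(r)=w_H(r)+\Psi(-r)$ and $\max_{\|p\|_*\le\delta}\langle p,r\rangle=\delta$. ∎

From here to the end of Section 5 we work under the following assumption.

**Assumption 2.** Assumption 1 holds with $Y=\mathbb R^n$ and the Euclidean norm $|\cdot|$.

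Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n$ and $K$, and so does the meaning of "small $\varepsilon$". The symbol $\asymp$ denotes a two-sided bound with such constants.

The interiors of $K$ and $K^*$ are nonempty and intersect. Otherwise a separating vector $p\ne0$ would satisfy $p\in K^*$ and $-p\in K$, giving $|p|^2\le0$. Fix a unit vector $e$ in this intersection and $\gamma\in(0,1/4]$ such that
$$\langle e,k\rangle\ge4\gamma|k|\qquad\text{for all }k\in K\cup K^*.\tag{2.1}$$
We use orthonormal coordinates $y=(z,t)\in\mathbb R^{n-1}\times\mathbb R$ with $e=(0,1)$.

For a metric space $F$, let $N(F,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $F$. Homogeneous functionals carry the metric $d(\Psi,\Phi)=\max_{|y|\le1}|\Psi(y)-\Phi(y)|$. For $\mathcal A\subseteq\Omega$, let $\mathcal A^1$ be the set of its 1-Lipschitz members and put
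$$\mathcal E_\varepsilon(\mathcal A)=\log N(\mathcal A^1,\varepsilon).$$

**Theorem 2.5.** *Let $0<\varepsilon\le1/2$.*

*(i) (Kolmogorov, Tikhomirov [9]) The 1-Lipschitz functions bounded by $L$ on a $d$-dimensional cube of side $\ell\ge\varepsilon$ satisfy $\log N(\cdot,\varepsilon)\le C_{d,L}\big((\ell/\varepsilon)^d+\log(1/\varepsilon)\big)$ in the uniform metric.*

*(ii) (Bronshtein [2]) For $d\ge2$, the nonempty compact convex subsets of the unit ball of $\mathbb R^d$ satisfy $\log N(\cdot,\varepsilon)\le C_d\,\varepsilon^{-(d-1)/2}$ in the Hausdorff metric.*

We now interpolate between the classes of Definition 2.2.

**Definition 2.6.** For $0\le\delta\le M\le\infty$, the class $\Omega(\delta,M)$ consists of the members of $\Omega$ that have a representation $\sigma_G-\sigma_H$ with
$$\operatorname{diam}H\le M\qquad\text{and}\qquad(G+p)\cap H=\emptyset\ \text{ for some }|p|\le\delta.$$

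By Proposition 2.3 and Lemma 2.4,
$$\Omega(0,0)=\Omega_{DS},\qquad\Omega(0,\infty)=\Omega_{QD},\qquad\Omega(\infty,\infty)=\Omega_{DC}.\tag{2.2}$$
Nothing is lost by assuming $\delta\le M$. Indeed, Lemma 2.4(ii) with $r=e$ shows that the second condition is automatic for $\delta=M$.

Throughout, we put
$$a=\min\{1+\delta,1/\varepsilon\},\qquad b=\min\{1+M,1/\varepsilon\},$$
so that $1\le a\le b\le1/\varepsilon$, and
$$R=R_{\delta,M}(\varepsilon)=\begin{cases}\varepsilon^{-1/2}\sqrt{a\log(2b/a)},&n=2,\\ \varepsilon^{-(n-1)/2}\sqrt{a\,b^{\,n-2}},&n\ge3.\end{cases}\tag{2.3}$$
Multiplying $\varepsilon$ by a constant changes $R$ by a bounded factor, uniformly in $\delta$ and $M$. Also $\log^2(1/\varepsilon)\le CR$.

## 3 Entropy of differences of support functions

It is convenient to describe coverings by records. A *record of cost $A$* is a map from a class of functions to a set with at most $\exp A$ elements. It *determines* the functions up to $\varepsilon$ if any two with the same record differ by at most $\varepsilon$. Costs add when records are combined, even if a later record is chosen according to the value of an earlier one.

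We need a version of Bronshtein's theorem involving the product of the Lipschitz constants, whereas [7, Theorem 3.2] involves their sum. The proof is a functional form of Bronshtein's passage to a parallel body.

**Lemma 3.1.** *Let $d\ge1$ and $w_1,\dots,w_d\ge\varepsilon>0$. Let $F$ be the class of convex $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$ that are $w_i$-Lipschitz in the $i$-th variable. In the uniform metric on $[-1,1]^d$,*
$$\log N(F,\varepsilon)\le C_d\prod_{i=1}^d\sqrt{w_i/\varepsilon}.$$

*Proof.* It suffices to reach accuracy $C_d\varepsilon$, and by scaling we may take $\varepsilon=1$. Put $s_i=\sqrt{w_i}$, $Q=\prod_i[-s_i,s_i]$ and $g(x)=f(x_1/s_1,\dots,x_d/s_d)$. All subgradients of $g$ lie in $Q$, and we must determine $g$ on $Q$. Define
$$\varphi(u)=\max_{x\in\mathbb R^d}\big\{\langle u,x\rangle-g(x)-\tfrac12|x|^2\big\}.$$
Its gradient is the proximal map of $g$, hence is 1-Lipschitz [10]. For $x\in Q$ we have $x+\partial g(x)\subseteq2Q$, and therefore
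$$g(x)+\tfrac12|x|^2=\max_{u\in2Q}\{\langle u,x\rangle-\varphi(u)\}.$$
So it is enough to determine $\varphi$ on $2Q$ up to $C_d$. By Taylor's formula, the integer parts of $\varphi$ and of its partial derivatives on $\mathbb Z^d\cap2Q$ do this.

We count these records. At the origin, $\nabla\varphi(0)\in Q$ and $0\le\varphi(0)\le\frac12\sum_is_i^2$, so the cost there is at most $C_d\prod_is_i$. For neighbouring lattice points,
$$|\nabla\varphi(u\pm e_i)-\nabla\varphi(u)|\le1,\qquad|\varphi(u\pm e_i)-\varphi(u)\mp\partial_i\varphi(u)|\le\tfrac12.$$
Thus the data at one point leave at most $C_d$ possibilities at a neighbour. The grid is connected and has at most $\prod_i5s_i$ points, which gives the bound. ∎

The following bound covers every 1-Lipschitz functional near $\Omega(\delta,M)$. No Lipschitz bound is imposed on the approximant.

**Proposition 3.2.** *Let Assumption 2 hold, let $0\le\delta\le M\le\infty$, and let $\varepsilon$ be small. Let $F$ be the set of 1-Lipschitz, positively homogeneous $\Psi$ such that $d(\Psi,\Phi)\le\varepsilon$ for some $\Phi\in\Omega(\delta,M)$. Then*
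$$\log N(F,C\varepsilon)\le CR_{\delta,M}(\varepsilon).$$

*Proof.* If $a=1/\varepsilon$, then $R\asymp\varepsilon^{-(n-1)}$, and Theorem 2.5(i) on the facets of $[-1,1]^n$ gives the claim. So let $a=1+\delta<1/\varepsilon$.

**Step 1: Normalization.** For each $\Psi\in F$, fix an approximant $\Phi=\sigma_G-\sigma_H$ as in Definition 2.6. Since $|\Phi|\le2$ on the unit ball, Lemma 2.4(ii) gives a unit vector $r$ with $w_H(r)\le2a$.

We will not use $K$ again in this proof, so we may rotate $r$ to $e$. Recording the rotation up to $\varepsilon$ costs $C\log(1/\varepsilon)$, and this accuracy suffices because $\Psi$ is 1-Lipschitz.

Translate $G$ and $H$ by the same vector so that $0\in H$. Every point of $G$ is within distance 2 of $H$. Hence $\sigma_G$ and $\sigma_H$ are $4a$-Lipschitz in $t$, and $2(1+M)$-Lipschitz in all directions.

We will repeatedly use the following observation. Suppose $\sigma_G$ and $\sigma_H$ are determined on a subset of $[-1,1]^n$ up to additive constants and an error $\varepsilon$. Then one rounded value of $\Psi$, at cost $C\log(1/\varepsilon)$, determines $\Psi$ there up to $C\varepsilon$.

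Put
$$\Sigma_k=\{(z,t):|z|_\infty=2^{-k},\ |t|\le1\},\qquad k\ge0.$$
A point with $|y|_\infty=1$ and $2^{-k}\le|z|_\infty<2^{1-k}$ is a multiple of a point of $\Sigma_k$ by a factor in $[1,2)$.

**Step 2: The case $n\ge3$.** Choose $m$ with $\varepsilon\le2^{-m}<2\varepsilon$. Points with $|y|_\infty=1$ and $|z|_\infty<2^{-m}$ are within $C\varepsilon$ of $\Sigma_m$. It therefore suffices to determine $\Psi$ on $\Sigma_0,\dots,\Sigma_m$ up to $C\varepsilon$.

Fix $k\le m$ and put $\rho=2^{-k}$. The set $\Sigma_k$ consists of $2(n-1)$ facets. Up to a signed permutation of the $z$-coordinates, each is parametrized by $(x,t)\mapsto(\rho,\rho x,t)$ over $[-1,1]^{n-1}$.

If $b=1+M$, the support functions have Lipschitz constants $2\rho b\ge\varepsilon$ in each $x_i$ and $4a$ in $t$. By Lemma 3.1, a facet costs at most
$$C(\rho b/\varepsilon)^{(n-2)/2}\sqrt{a/\varepsilon}=C\rho^{(n-2)/2}R.$$

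Otherwise $b=1/\varepsilon$. Choose at most $C(\rho/\varepsilon)^{n-2}$ segments parallel to $e$ whose union is $\varepsilon$-dense in the facet. By Lemma 3.1 with $d=1$, each segment costs at most $C\sqrt{a/\varepsilon}$. Since $\Psi$ is 1-Lipschitz, this determines it on the facet up to $C\varepsilon$, at a cost of at most $C\rho^{n-2}R$.

In both cases the sum over $k$ is a geometric series bounded by $CR$.

**Step 3: The case $n=2$.** Put $m=\lceil\log_2(2b/a)\rceil\le C\log(1/\varepsilon)$. It suffices to determine $\Psi$ on
$$\Sigma_0,\qquad T=\{|z|\le a/b,\ |t|=1\},\qquad\Sigma_k\cap\{|t|\ge\tfrac12\}\quad(1\le k\le m).$$

By Lemma 3.1, $\Sigma_0$ costs at most $C\sqrt{a/\varepsilon}$. The same holds for $T$ if $b=1+M$, because after rescaling each segment of $T$ to $[-1,1]$ the Lipschitz constant is $2a$. If $b=1/\varepsilon$, these segments have length $2a\varepsilon$. Theorem 2.5(i), applied to $\Psi$, then bounds their cost by $C(a+\log(1/\varepsilon))\le C\sqrt{a/\varepsilon}$.

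For the remaining segments we use that all $m$ scales share one bound on the variation of the slope. By symmetry, consider $z,t>0$. For $A\in\{G,H\}$, let $s_k$ be the right derivative of $\sigma_A(1,\cdot)$ at $2^k$. Then
$$-4a\le s_0\le\dots\le s_m\le4a.$$
Record the integers $j_k=\lfloor s_k/\varepsilon\rfloor$, at cost $Cm\log(1/\varepsilon)$. Since $\sigma_A(2^{-k},t)=2^{-k}\sigma_A(1,2^kt)$, the convex function
$$t\mapsto\sigma_A(2^{-k},t)-\varepsilon j_{k-1}t,\qquad\tfrac12\le t\le1,$$
is Lipschitz with constant $\varepsilon(j_k-j_{k-1}+1)$. It extends convexly to $\mathbb R$ with the same constant. By Lemma 3.1 and the Cauchy–Schwarz inequality, these $m$ functions are determined up to additive constants and an error $\varepsilon$ at cost
$$C\sum_{k=1}^m\sqrt{j_k-j_{k-1}+1}\le C\sqrt{m(j_m-j_0+m)}\le C\sqrt{ma/\varepsilon}\le CR.$$
The integers $j_k$ and the rounded values of $\Psi$ together cost at most $C\log^2(1/\varepsilon)\le CR$. ∎

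## 4 The size of the quasidifferentiable class

We now show that Proposition 3.2 is attained for every cone. The smallest order already occurs among Hiriart-Urruty functionals, as one sees by applying Dudley's construction [4] to the dual unit ball.

**Lemma 4.1.** *Under Assumption 2, $\mathcal E_\varepsilon(\Omega_{HU})\ge c\,\varepsilon^{-(n-1)/2}$ for small $\varepsilon$.*

*Proof.* In a fixed small spherical cap around $e$ contained in $K^*$, choose $J\ge c\varepsilon^{-(n-1)/2}$ unit vectors $\nu_j$ with mutual distances at least $2\sqrt\varepsilon$. Then $0\le\langle\nu_i,\nu_j\rangle\le1-2\varepsilon$ for $i\ne j$. For $\theta\subseteq\{1,\dots,J\}$, the set
$$D_\theta=\{p:|p|\le1,\ |\langle p,\nu_j\rangle|\le1-2\varepsilon\text{ for all }j\in\theta\}$$
is the dual unit ball of a norm. By Proposition 2.3, the associated functional is 1-Lipschitz. Its value at $\nu_j$ is at most $1-2\varepsilon$ if $j\in\theta$. If $j\notin\theta$, the value is $1$, because then $\nu_j\in K^*\cap\operatorname{bd}D_\theta$. We obtain $2^J$ functionals with mutual distances at least $2\varepsilon$. ∎

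For the larger orders we perturb the functional
$$\Psi_0(y)=\max\Big\{\tfrac12\langle e,y\rangle,\ \tfrac14\max_{p\in K^*,\,|p|=1}\langle p,y\rangle\Big\}\in\Omega_{DS}.$$
It is $\frac12$-Lipschitz and equals $t/2$ on the open cone $U=\{|z|<t\}$. By (2.1), $\Psi_0(-e)\le-\gamma$.

**Lemma 4.2.** *Let Assumption 2 hold. Let $u$ be positively homogeneous and $\gamma$-Lipschitz, and suppose that it vanishes outside a closed cone $W\subseteq U\cup\{0\}$. Then $\Psi_0+u\in\Omega^1$.*

*Proof.* The Lipschitz constant is at most $3/4$. On $U$ we have $\Psi_0+u\ge t/2-|y|/4>0$. Hence $\Psi_0+u$ has the same sign as $\Psi_0$ everywhere.

Let $k\in\operatorname{int}K$. On $U$, the functional increases locally in direction $k$ at a rate of at least $\frac12\langle e,k\rangle-\gamma|k|>0$. Outside $W$ it equals $\Psi_0$. These two open sets cover $\mathbb R^n\setminus\{0\}$. On each line parallel to $k$, the functional is therefore continuous and locally strictly increasing except possibly at one point. Hence it is strictly increasing. ∎

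Write $z=(s,x)\in\mathbb R\times\mathbb R^{n-2}$, where $x$ is absent if $n=2$, and put
$$V=\{(s,x,t):s\ge0,\ x\in[0,s]^{n-2},\ ns\le t\le(n+1)s\}\subseteq U\cup\{0\}.$$

**Lemma 4.3.** *Let $n\ge2$, $\alpha\ge\varepsilon>0$, $\beta\ge0$ and $h(y)=\alpha|y|+\beta|z|$. There are a constant $c_0=c_0(n)>0$, points $y_1,\dots,y_J\in V$ with $|y_j|\le C$ and*
$$J\ge c\,\sqrt{\alpha/\varepsilon}\,\big((\alpha+\beta)/\varepsilon\big)^{(n-2)/2},$$
*and positively homogeneous functions $u_\theta$, indexed by $\theta\subseteq\{1,\dots,J\}$, such that:*

1. *$u_\theta$ vanishes outside $V$ and is $C\sqrt{\varepsilon(\alpha+\beta)}$-Lipschitz;*
2. *$h+u_\theta$ is sublinear;*
3. *$u_\theta(y_j)=c_0\varepsilon$ for $j\in\theta$, and $u_\theta(y_j)=0$ otherwise.*

*Proof.* On $P=[0,1]^{n-2}\times[n,n+1]$, the Hessian of
$$h(1,x,t)=\alpha\sqrt{1+|x|^2+t^2}+\beta\sqrt{1+|x|^2}$$
is at least $cq$, where $q$ is the quadratic form $(\alpha+\beta)|dx|^2+\alpha\,dt^2$.

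Put $\xi=\sqrt{\varepsilon/(\alpha+\beta)}$ and $\tau=\sqrt{\varepsilon/\alpha}$, so that $\xi\le\tau\le1$. The box $P$ contains $J=\lfloor1/\xi\rfloor^{n-2}\lfloor1/\tau\rfloor$ disjoint open boxes with sides $\xi,\dots,\xi,\tau$. Fix a smooth function with compact support in the open unit cube and value 1 at its centre. Rescale it to each box and multiply it by $c_0\varepsilon$. Let $v_\theta$ be the sum of the bumps indexed by $\theta$. Then
$$|v_\theta|+|\nabla v_\theta|\le C\varepsilon/\xi,\qquad-Cc_0q\le D^2v_\theta\le Cc_0q.$$
For small $c_0$, the function $h(1,\cdot)+v_\theta$ is therefore convex on $\mathbb R^{n-1}$.

Define $u_\theta(s,x,t)=s\,v_\theta(x/s,t/s)$ for $s>0$, and $u_\theta=0$ for $s\le0$. Let $y_j$ be the centre of the $j$-th box in the hyperplane $s=1$. Properties 1 and 3 follow directly.

By homogeneity, $h+u_\theta$ is convex on $\{s>0\}$. It equals $h$ near every nonzero point with $s\le0$. It is thus convex on all lines that miss the origin, and by continuity on $\mathbb R^n$. ∎

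We arrive at the main result.

**Theorem 4.4.** *Let Assumption 2 hold. There are $c,C,\varepsilon_0>0$, depending only on $n$ and $K$, such that for all $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le M\le\infty$,*
$$c\,R_{\delta,M}(\varepsilon)\le\mathcal E_\varepsilon\big(\Omega(\delta,M)\big)\le C\,R_{\delta,M}(\varepsilon),$$
*where $R_{\delta,M}$ is given by (2.3).*

*Proof.* The upper bound follows from Proposition 3.2 after rescaling $\varepsilon$. If $M<1$, then $R\asymp\varepsilon^{-(n-1)/2}$, and the lower bound follows from Lemma 4.1 and $\Omega_{HU}\subseteq\Omega(\delta,M)$. So let $M\ge1$, which gives $b\le2M$.

**Step 1: Construction of the perturbations.** We construct a sublinear function $h$ and at least $2^{cR}$ positively homogeneous functions $u$, with mutual distances at least $c\varepsilon$, such that
$$h(e)+h(-e)=2a,\quad\operatorname{Lip}h\le3b,\quad\operatorname{Lip}u\le C_1,\quad h+u\text{ is sublinear}.\tag{4.1}$$
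Here $C_1$ depends only on $n$. Moreover, each $u$ will vanish outside a closed cone contained in $U\cup\{0\}$.

For $n\ge3$, apply Lemma 4.3 with $\alpha=a$ and $\beta=b$. The bound on $\operatorname{Lip}u$ follows from $\varepsilon b\le1$.

For $n=2$, we superpose several scales. Put $m=\lceil\log_4(2b/a)\rceil$, so that $4^m\le8b/a$. For small $\varepsilon$ we have $a/m\ge\varepsilon$. Apply Lemma 4.3 with $\alpha=a/m$ and $\beta=0$. With $T_k(z,t)=(2^kz,t)$, define
$$h(y)=\frac am\sum_{k=1}^m|T_ky|,\qquad u=\sum_{k=1}^mu_{\theta_k}\circ T_k,$$
where $\theta_1,\dots,\theta_m$ are arbitrary subsets of $\{1,\dots,J\}$. Then $h+u$ is sublinear, $h(\pm e)=a$, and
$$\operatorname{Lip}h\le a2^m\le\sqrt{8ab}\le3b.$$
The closed sectors $T_k^{-1}V=\{2\cdot2^kz\le t\le3\cdot2^kz\}$ lie in $U\cup\{0\}$ and meet only at the origin. Consequently,
$$\operatorname{Lip}u\le C2^m\sqrt{\varepsilon a}\le C\sqrt{\varepsilon b}\le C_1.$$
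The points $T_k^{-1}y_j$ have norm at most $C$, and the values $0$ and $c_0\varepsilon$ can be prescribed independently at them. Their number is $mJ\ge c\sqrt{ma/\varepsilon}\ge cR$.

**Step 2: Construction of the pairs.** Put $\eta=\min\{\gamma/C_1,\gamma/3\}\le1/12$. By Lemma 4.2, $\Psi=\Psi_0+\eta u$ belongs to $\Omega^1$. Define $G$ and $H$ by
$$\sigma_G=\Psi_0+\eta(h+u),\qquad\sigma_H=\eta h.$$
By (4.1), $\operatorname{diam}H\le6\eta b\le M$ and
$$w_H(e)+\Psi(-e)\le2\eta a-\gamma<\gamma(a-1)\le\delta.$$
Lemma 2.4(ii) gives $\Psi\in\Omega(\delta,M)$. Thus $\Omega(\delta,M)^1$ contains at least $2^{cR}$ functionals with mutual distances at least $c\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

**Corollary 4.5.** *Under Assumption 2, for small $\varepsilon$,*
$$\mathcal E_\varepsilon(\Omega_{HU})\asymp\mathcal E_\varepsilon(\Omega_{DS})\asymp\varepsilon^{-(n-1)/2},\qquad\mathcal E_\varepsilon(\Omega_{DC})\asymp\mathcal E_\varepsilon(\Omega)\asymp\varepsilon^{-(n-1)},$$
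$$\mathcal E_\varepsilon(\Omega_{QD})\asymp\begin{cases}\sqrt{\varepsilon^{-1}\log(1/\varepsilon)},&n=2,\\ \varepsilon^{-(n-3/2)},&n\ge3.\end{cases}$$

*Proof.* Combine Theorem 4.4 with (2.2). The lower bound for $\Omega_{HU}$ is Lemma 4.1, and the upper bound for $\Omega$ follows from Theorem 2.5(i). ∎

We can also say how far (P2) must be relaxed in order to reach every Lipschitz member of $\Omega$.

**Theorem 4.6.** *Let Assumption 2 hold and let $\varepsilon$ be small.*

*(i) If every member of $\Omega^1$ is within distance $\varepsilon$ of a member of $\Omega(\delta,\infty)$, then $\delta\ge c/\varepsilon$.*

*(ii) Every member of $\Omega^1$ is within distance $\varepsilon$ of a member of $\Omega(C/\varepsilon,C/\varepsilon)$.*

*Proof.* (i) Proposition 3.2 and Corollary 4.5 give $\varepsilon^{n-1}R_{\delta,\infty}(\varepsilon)\ge c$. The square of the left side is $a\varepsilon$ for $n\ge3$, and $a\varepsilon\log(2/(a\varepsilon))$ for $n=2$. In either case $a\varepsilon$ is bounded away from zero. Since $\delta\ge a-1$, the claim follows.

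(ii) It suffices to reach accuracy $C\varepsilon$. Let $\Psi\in\Omega^1$, and let $\chi$ be a smooth probability density supported in the unit ball. For $s>0$, the function
$$f(y,s)=\int\Psi(y+sx)\chi(x)\,dx$$
is smooth. Its first derivatives are bounded, and differentiating the kernel bounds its second derivatives by $C/s$. Put
$$\Psi_1(y)=f(y,\varepsilon|y|)+\frac\varepsilon\gamma\langle e,y\rangle.$$
This functional is positively homogeneous and $d(\Psi,\Psi_1)\le C\varepsilon$. For $k\in K$, monotonicity of $\Psi$, its Lipschitz bound and (2.1) give
$$\Psi_1(y+k)-\Psi_1(y)\ge-\varepsilon|k|+4\varepsilon|k|.$$
So $\Psi_1$ is strictly monotone. Its Hessian at $y\ne0$ annihilates $y$ and has norm at most $C/(\varepsilon|y|)$. Hence $\Psi_1+q$ is sublinear for $q=(C/\varepsilon)|\cdot|$.

It remains to correct the zero set. Let $\Delta$ be the Euclidean Hiriart-Urruty functional, and let $\Phi$ be the pointwise median of $\varepsilon\Delta$, $\Psi_1$ and $\Delta$. Then $\Phi$ is strictly monotone and has the sign of $\Delta$, so $\Phi\in\Omega$. Since $\Psi$ is 1-Lipschitz and has the sign of $\Delta$, it lies between $0$ and $\Delta$. Thus $\Psi$ is the median of $0$, $\Psi$ and $\Delta$, which gives $d(\Psi,\Phi)\le C\varepsilon$.

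Finally, let $g_1,g_2,g_3$ be the sublinear functions $\varepsilon\Delta+q$, $\Psi_1+q$ and $\Delta+q$. Then
$$\Phi=\max_{i<j}(g_i+g_j)-\big(\max_ig_i+q\big).$$
The subtracted term is the support function of a set of diameter at most $C/\varepsilon$. The overlap condition is automatic, as noted after (2.2). ∎

## 5 The size of the Gerstewitz class

The class $\Omega_{GW}$ has only $n$ parameters, so one expects logarithmic entropy. This is true for semialgebraic cones, including polyhedral, Lorentz and semidefinite cones. For $n\ge4$ it can fail, because the dependence of $\Psi_r$ on $r$ is not controlled as $r$ tends to infinity.

**Example 5.1.** *For every $n\ge4$ there is a cone satisfying Assumption 2 for which $\mathcal E_\varepsilon(\Omega_{GW})\ge c\,\varepsilon^{-(n-3)/2}$ for all small $\varepsilon$.*

Let $X$ be a countable dense subset of the cap $\{x\in\mathbb R^{n-2}:|x|=1,\ x_1\ge\frac12\}$, and enumerate its nonempty finite subsets as $X_1,X_2,\dots$. With $s_j=2^{-j}$, put
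$$p_{j,x}=\big(s_jx_1,\ s_j^2(x_1+\tfrac1{16}),\ x\big)\quad(x\in X_j),\qquad K=\{y\in\mathbb R^n:\langle p_{j,x},y\rangle\ge0\text{ for all }j,\ x\in X_j\}.$$
This cone is closed and convex, and $|p_{j,x}|\le2$.

*Claim 1: $K$ is pointed.* Let $(y_1,y_2,\xi)\in K\cap-K$. Each $x\in X$ belongs to infinitely many $X_j$. Hence the polynomial
$$s\mapsto\langle x,\xi\rangle+y_1x_1s+y_2(x_1+\tfrac1{16})s^2$$
has infinitely many zeros. It follows that $y_1=y_2=0$ and $\xi\perp X$, so $\xi=0$.

*Claim 2: The points $r_j=16s_j^{-2}(-2s_j,1,s_j^2,0,\dots,0)$ lie in $\operatorname{int}K$.* We compute
$$\langle p_{i,x},r_j\rangle=\frac{16(s_i-s_j)^2x_1+s_i^2}{s_j^2}.$$
This equals 1 for $i=j$. For $i\ne j$ it is at least 2, because $|s_i-s_j|\ge s_j/2$. As the $p_{i,x}$ are bounded, the claim follows.

By the definition of $K$,
$$\Psi_{r_j}(y)=\sup_{i,\ x\in X_i}\frac{\langle p_{i,x},y\rangle}{\langle p_{i,x},r_j\rangle}.$$
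This functional is 2-Lipschitz. For $\xi\in X_j$ its value at $(0,0,\xi)$ is 1, while for every $\xi\in X$,
$$\Psi_{r_j}(0,0,\xi)\le\max\Big\{\tfrac12,\ \max_{x\in X_j}\langle x,\xi\rangle\Big\}.$$

The cap has dimension $n-3$. So there is a set $Z\subseteq X$ of at least $c\varepsilon^{-(n-3)/2}$ points with mutual distances at least $3\sqrt\varepsilon$. Distinct points of $Z$ have inner product at most $1-4\varepsilon$. Every nonempty subset of $Z$ occurs as some $X_j$. For $\varepsilon\le1/8$, the corresponding $2^{|Z|}-1$ functionals $\Psi_{2r_j}=\frac12\Psi_{r_j}$ are 1-Lipschitz and have mutual distances at least $2\varepsilon$. ∎

The exponent in this example is the largest possible.

**Theorem 5.2.** *Under Assumption 2, for small $\varepsilon$,*
$$c\log(1/\varepsilon)\le\mathcal E_\varepsilon(\Omega_{GW})\le C\big(\log(1/\varepsilon)+\varepsilon^{-(n-3)/2}\big).$$
*The order is $\log(1/\varepsilon)$ if $n\le3$ or if $K$ is semialgebraic. For each $n\ge4$, it is $\varepsilon^{-(n-3)/2}$ for some cone.*

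*Proof.* The multiples $\lambda\Psi_r=\Psi_{r/\lambda}$, $0<\lambda\le1$, of one 1-Lipschitz member give the lower bound.

For the upper bound, note that $\Psi_r$ is 1-Lipschitz exactly when $B_r$ lies in the unit ball, and that $d$ is the Hausdorff distance between such sets. In the coordinates $(z,t)$ of Section 2, the cone $K^*$ is the epigraph of a finite convex function $g$. The hyperplane $\langle p,r\rangle=1$ is the graph of an affine function $\ell_r$. Its slope is bounded by (2.1), and $0<\ell_r(0)\le1$ because $e/\langle e,r\rangle\in B_r$. So recording $\ell_r$ up to $\varepsilon$ on the unit ball costs $C\log(1/\varepsilon)$. It remains to determine, up to $C\varepsilon$, the projection of $B_r$,
$$P_r=\{z\in\mathbb R^{n-1}:g(z)\le\ell_r(z)\}.$$

*Case 1: $P_r$ contains a ball $D$ of radius $\varepsilon$.* Let $\Lambda$ be a fixed $\varepsilon^2$-net of the unit ball of $\mathbb R^{n-1}$ with $|\Lambda|\le C\varepsilon^{-2(n-1)}$. For $z\in P_r$, the ball $(1-\varepsilon)z+\varepsilon D$ lies in $P_r$, lies within $2\varepsilon$ of $z$, and meets $\Lambda$. Thus $P_r\cap\Lambda$ determines $P_r$ up to $C\varepsilon$.

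The set $P_r\cap\Lambda$ is determined by the signs of $\ell_r(z)-g(z)$ for $z\in\Lambda$. These are $|\Lambda|$ affine functions of the $n$ coefficients of $\ell_r$, so there are at most $C|\Lambda|^n$ sign patterns. The cost is $C\log(1/\varepsilon)$.

*Case 2: $P_r$ contains no such ball.* By John's ellipsoid theorem, $P_r$ lies within $C\varepsilon$ of a hyperplane of $\mathbb R^{n-1}$. Record this hyperplane up to $\varepsilon$, at cost $C\log(1/\varepsilon)$, and project $P_r$ onto the recorded hyperplane. The result is a convex subset of a unit ball of dimension $n-2$, within $C\varepsilon$ of $P_r$. For $n\ge4$ it costs $C\varepsilon^{-(n-3)/2}$ by Theorem 2.5(ii). For $n\le3$ it is a point or a segment and costs $C\log(1/\varepsilon)$.

This proves the upper bound, and Example 5.1 shows that it is attained.

Finally, let $K$ be semialgebraic. By the Tarski–Seidenberg theorem, the condition $\operatorname{dist}(p,B_r)\le\varepsilon$ is decided by the signs of a fixed finite list of polynomials in $(r,p,\varepsilon)$. Let $p$ range over an $\varepsilon$-net of the unit ball of $\mathbb R^n$ with at most $C\varepsilon^{-n}$ points. The net points satisfying the condition determine $B_r$ up to $2\varepsilon$. Since $m$ polynomials of bounded degree in $n$ variables have at most $Cm^n$ sign patterns [11], the cost is $C\log(1/\varepsilon)$. ∎

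## 6 Multiplicative gaps in Banach spaces

The width condition of Lemma 2.4 also has consequences that need neither finite dimension nor a Lipschitz normalization. In [1, Theorem 5.9], the inclusion $\Omega_{DS}\subseteq\Omega_{QD}$ is shown to be strict when $\operatorname{int}K^*\ne\emptyset$. In dimension at least two, part (i) below removes this hypothesis and strengthens the conclusion. Part (ii) gives an equally large gap above $\Omega_{QD}$.

**Theorem 6.1.** *Let Assumption 1 hold and let $\lambda\ge1$.*

*(i) There is $\Psi\in\Omega_{QD}$ such that no $\Phi\in\Omega_{DS}$ satisfies $|\Psi|\le|\Phi|\le\lambda|\Psi|$ on $Y$.*

*(ii) There is $\Psi\in\Omega_{DC}$ such that no $\Phi\in\Omega_{QD}$ satisfies $|\Psi|\le|\Phi|\le\lambda|\Psi|$ on $Y$.*

*Proof.* Fix $e\in\operatorname{int}K$. Since $K$ is pointed and $\dim Y\ge2$, the base $B_e$ contains two distinct functionals $\ell_1,\ell_2$. They are linearly independent, so there is $v$ with $\ell_1(v)=1$ and $\ell_2(v)=-1$. Put $\ell=(\ell_1+\ell_2)/2$ and, for $\alpha,\beta>0$,
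$$\Psi=\Psi_e+\max\{0,\min\{\alpha\ell_1,\beta\ell\}\}.$$
The second summand is monotone, nonnegative and zero on $-K$, so $\Psi\in\Omega$. Moreover,
$$\Psi=\Psi_e+\max\{\alpha\ell_1,\beta\ell,\alpha\ell_1+\beta\ell\}-\max\{\alpha\ell_1,\beta\ell\}.$$
Thus $\Psi\in\Omega_{DC}$, with the segment $[\alpha\ell_1,\beta\ell]$ as its second set.

(i) Take $\beta=\alpha$. The segment has width zero in direction $e$, and $\Psi(-e)=-1$. By Lemma 2.4, $\Psi\in\Omega_{QD}$. A sublinear $\Phi$ as in the statement would give
$$1+\alpha=\Psi(e)\le\Phi(v)+\Phi(e-v)\le\lambda\big(\Psi_e(v)+\Psi_e(e-v)\big),$$
because $\ell(v)=\ell_1(e-v)=0$. This fails for large $\alpha$.

(ii) Put $\kappa=\Psi_e(v)+\frac12$ and $\alpha=2\lambda\kappa+2$. Choose $\tau\in(0,\frac14]$ with
$$\frac1\tau-4\lambda\Big(\kappa+\frac{3\alpha}2\Big)>\lambda,\tag{6.1}$$
and put $\beta=\alpha/(2\tau)$. Suppose that a scalarization pair $[G,H]$ defines a functional $\Phi$ as in the statement.

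By Lemma 2.4, some $r$ satisfies $0\le w_H(r)<-\Phi(-r)$. Hence $r\in\operatorname{int}K$, and we may rescale it so that $\ell(r)=1$. Then $0\le\ell_1(r)\le2$ and
$$w_H(r)<\lambda|\Psi(-r)|=\lambda\min_{p\in B_e}\langle p,r\rangle\le\lambda.\tag{6.2}$$

For $0\le t\le\frac12$, let $y(t)=v+\frac12e-(\frac12-t)r$. We have
$$\ell(y(t))=t,\qquad\tfrac12\le\ell_1(y(t))\le\tfrac32,\qquad\tfrac12\le\Psi_e(y(t))\le\kappa.$$
The function $f(t)=\Phi(y(t))$ therefore satisfies
$$f(0)\le\lambda\kappa,\qquad f(\tau)\ge\frac\alpha2=\lambda\kappa+1,\qquad f(\tfrac12)\le\lambda\Big(\kappa+\frac{3\alpha}2\Big).$$
By (6.1),
$$\frac{f(\tau)-f(0)}\tau-\frac{f(\frac12)-f(\tau)}{\frac12-\tau}>\lambda.$$
On the other hand, $\sigma_G(y(\cdot))$ is convex, and all difference quotients of $\sigma_H(y(\cdot))$ lie in $[-\sigma_H(-r),\sigma_H(r)]$. So the left side is at most $w_H(r)$. This contradicts (6.2). ∎

## 7 Conclusions

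For closed, convex, pointed and solid cones in dimension at least two, we have shown the following.

- In $\mathbb R^n$ with $n\ge3$, passing from $\Omega_{DS}$ to $\Omega_{QD}$ raises the entropy exponent from $(n-1)/2$ to $n-3/2$. This is exactly $1/2$ below the exponent of $\Omega$. In the plane, the gain is only a factor $\sqrt{\log(1/\varepsilon)}$.
- In finite dimensions, the remaining gap is due to the disjointness of scalarization pairs. Closing it to accuracy $\varepsilon$ for 1-Lipschitz functionals requires an overlap of order $1/\varepsilon$, and this order suffices.
- The entropy orders of $\Omega_{HU}$, $\Omega_{DS}$, $\Omega_{QD}$ and $\Omega$ do not depend on the cone. For $n\ge4$, that of $\Omega_{GW}$ does, and both extremes $\log(1/\varepsilon)$ and $\varepsilon^{-(n-3)/2}$ occur.
- In Banach spaces, neither inclusion in $\Omega_{DS}\subset\Omega_{QD}\subset\Omega_{DC}$ can be reversed up to a uniform multiplicative constant.

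We have not tracked how the constants in the entropy bounds depend on $n$ and $K$. That dependence matters for problems with many objectives and remains to be determined.
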